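# Sharp Rates And Efficient Estimation For Treatment Effects In The Dual Cox Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted and immune therapies help some patients and not others, and a randomized trial reveals the response to the new drug only in the arm that receives it. The Dual Cox model of Chen, Hu and Zhou describes such a trial by one Cox model for responders and another for non-responders. Their theorems on consistency and asymptotic normality require nonsingular information within each arm. This fails when treatment is a covariate, so the two treatment effects are not covered.

We determine how well these effects can be estimated. We assume one prognostic covariate, allow covariate-dependent censoring, and impose no smoothness on the baseline hazards. Uniformly over the model, one estimator has mean squared error of order at most
$$\frac1{\sqrt n+n(\rho^2+d^2)}+d^2\exp\{-cnd^2(\rho^2+\omega^2d^4)\}.$$
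Here $\rho$ measures non-proportionality between the subgroups, $d$ is their separation in the control arm, and $\omega$ is the difference between their proportions. We prove a lower bound of the same form. In particular, the minimax rate is $n^{-1/6}$ when the response rate is bounded away from one half.

Regular root-$n$ estimation is possible exactly when $\rho+|\omega d|>0$. In that case a one-step correction is asymptotically normal and semiparametrically efficient for all coefficients.

## 1 Introduction

### 1.1 Medical Research Background

A single hazard ratio can conceal a large benefit in patients who respond to a drug and harm in those who do not. One would therefore like to report a hazard ratio for each subgroup. The difficulty lies in the control arm. Its patients never receive the drug, so nobody knows which of them would have responded, and both hazard ratios must be recovered from one mixed survival distribution.

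### 1.2 Statistical Analysis Technique

Chen, Hu and Zhou [1] treat this as a semi-supervised mixture of two Cox models. Their Theorems 1 and 2 state that an EM estimator is consistent and asymptotically normal. Their Conditions D and E ask that an information matrix computed within each arm be positive definite. The treatment indicator is constant within an arm, so both conditions fail whenever it is a covariate, as it is in both of their data analyses. Their limiting covariance is also built from complete-data information, which makes no allowance for the missing labels.

We give a theory that includes the treatment effects, holds uniformly through the singular points of the model, and attains the observed-data information bound at regular points. With $\rho,d,\omega$ defined in (3) below, the main cases are as follows.

| Parameter | Estimation of the two treatment effects |
|---|---|
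| $\rho>0$ or $\omega d\ne0$ | Rate $n^{-1/2}$, asymptotically normal and efficient |
| $\rho=d=0$ | Local minimax rate $n^{-1/4}$ at distance $n^{-1/4}$; no regular estimator |
| $\rho=\omega=0$ and $d\neq0$ | Not identifiable |
| Worst case with $\omega$ bounded away from $0$ | Minimax rate $n^{-1/6}$ |

The second case is clinically natural. It says that, given the covariates, responsiveness to the new drug has no bearing on survival under the control treatment.

### 1.3 Paper Structure And Section Arrangement

Section 2 reviews earlier work and defines the model and the estimators. Section 3 contains the conditions, theorems and proofs. Section 4 discusses their scope.

## 2 The Dual Cox Model And Its Estimation

### 2.1 Literature Review

#### 2.1.1 Finite Mixture Cox Models

Eng and Hanlon [2] and You et al. [3] fit mixtures of Cox models without labels, and [1] builds on their work. Wu, Zheng and Yu [4] study a mixture with a common baseline hazard. Detais and Dupuy [5] study a stratified Cox model with partly missing strata and common coefficients. None of these papers gives estimation rates that are uniform near singular parameters.

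#### 2.1.2 Principal Stratification

Responders and non-responders are principal strata in the sense of Frangakis and Rubin [6]. The case $\rho=d=0$ is principal ignorability in the control arm [7]. Altstein and Li [8] analyze the same design with an accelerated failure time mixture, and Torrini et al. [9] use stratum-specific Cox models for identification in a cure model. The idea that covariate variation identifies a mixture of proportional hazards goes back to Elbers and Ridder [10].

#### 2.1.3 Weakly Separated Mixtures

Chen [11] and Heinrich and Kahn [12] obtained slow rates for parametric mixtures by combining a minimum distance estimator with an inverse inequality. We follow that strategy. The closest work is by Feller et al. [13], who study two-component Gaussian mixtures with known weights, motivated by principal stratification. The exponents $1/4$ and $1/6$, the role of the third moment in fixing the sign of the separation, and confidence sets by test inversion all appear there. Further results for Gaussian mixtures are in [14, 15].

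In the Dual Cox model the components contain two unknown functions. Their difference can help to identify the effects, but it can also cancel the signal on which the parametric theory relies. Without a prognostic covariate the cancellation can be exact (Remark 1). Our main step, Lemma 5, shows that one such covariate prevents it uniformly over the model.

### 2.2 The Model And The Fitting Algorithm

**• Assumptions and Notations**

Let $A=1$ in the experimental arm and $A=0$ in the control arm, with $\lambda=P(A=1)\in(0,1)$. Let $X\in\mathbb R^p$ be the baseline covariates. Let $Z=1$ for responders and $Z=2$ for non-responders, with $\pi_k=P(Z=k)$. Given $A$, $X$ and $Z=k$, the survival time $T$ has hazard
$$h_k(t)\exp\{\gamma_k^{\rm T}X+\theta_k(1-A)\},\qquad 0\le t\le1. \tag{1}$$
Thus $-\theta_k$ is the log hazard ratio of treatment in subgroup $k$, and the coefficient vector of [1] is $\beta_k=(-\theta_k,\gamma_k)$.

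For a censoring time $C\le1$, we observe $n$ independent copies of $Y=T\wedge C$, $\delta=1\{T\le C\}$ and $V=(A,X,AZ)$. Write $N(t)=\delta1\{Y\le t\}$ and $Q(t)=1\{Y\ge t\}$, and let $\mathbb P_n$ denote the sample average. Put
$$H_k(t)=\int_0^th_k,\qquad H=(H_1,H_2)^{\rm T},\qquad \psi=(\pi_1,\theta_1,\theta_2,\gamma_1,\gamma_2),\qquad\eta=(\psi,H).$$
The survival function in the control arm is
$$S_\theta(t\mid x)=\pi_1e^{-a_1}+\pi_2e^{-a_2},\qquad a_k=a_k(t,x)=e^{\theta_k+\gamma_k^{\rm T}x}H_k(t). \tag{2}$$
With $H_k^\circ=H_k/H_k(1)$ and $h_k^\circ=h_k/H_k(1)$, define
$$\rho=|\gamma_1-\gamma_2|+\|H_1^\circ-H_2^\circ\|_\infty,\qquad d=\theta_1-\theta_2+\log\frac{H_1(1)}{H_2(1)},\qquad\omega=\pi_1-\pi_2. \tag{3}$$
If $\rho=0$, the two subgroups have the constant hazard ratio $e^d$ in the control arm. We also use
$$\rho_+=|\gamma_1-\gamma_2|+\|h_1^\circ-h_2^\circ\|_2 .$$
It satisfies $\rho_+\ge\rho$ and vanishes exactly when $\rho$ does.

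**• Scores and Information**

The cumulative hazard given $V$ has the form $\Lambda_\eta(t)=K(\psi,H(t),V)$. Here $K=e^{\gamma_Z^{\rm T}X}H_Z$ if $A=1$, and $K=-\log S_\theta$ if $A=0$. The function $K$ is smooth in $(\psi,H)$. Using subscripts for its derivatives, the hazard is $\Lambda'_\eta=K_Hh$.

Let $v=(\dot\psi,g)$ belong to the Hilbert space $\mathbb V=\mathbb R^{2p+3}\times L_2[0,1]^2$. The derivative of the hazard along $(\psi+\epsilon\dot\psi,h+\epsilon g)$ is
$$B_\eta v(t)=K_Hg(t)+U_1(t)\dot\psi+U_2(t)\int_0^tg,\qquad U_1=h^{\rm T}K_{H\psi},\quad U_2=h^{\rm T}K_{HH}.$$
With $d\mathcal M=dN-Q\,d\Lambda_\eta$, the score and its variance are
$$\ell_v=\frac{\dot\pi_1A(1\{Z=1\}-\pi_1)}{\pi_1\pi_2}+\int_0^1\frac{B_\eta v}{\Lambda'_\eta}\,d\mathcal M,\qquad I(v,v)=\frac{\lambda\dot\pi_1^2}{\pi_1\pi_2}+E\int_0^1Q\frac{(B_\eta v)^2}{\Lambda'_\eta}\,dt. \tag{4}$$
We write $I(\cdot,\cdot)$ for the associated bilinear form.

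**• Algorithm**

Let $M\ge4$ be the bound in Section 3.1. Minimizers and maximizers are chosen measurably.

*Step 1 (labeled arm).* Let $\hat\pi_k$ be the labeled proportions, or $1/2$ if there are no labeled patients. In each labeled subgroup, let $\hat\gamma_k$ maximize Cox's partial likelihood over $|\gamma|\le M$. Let $\hat H_k$ be the Breslow estimator, truncated at $2M$.

*Step 2 (unlabeled arm).* Let $\hat S_\vartheta$ be (2) with these estimates and with $\vartheta$ in place of $\theta$. Let $\hat\theta$ minimize, over $[-M,M]^2$,
$$L_n(\vartheta)=\sup_{t\le1,\,|\xi|\le1}\left|\mathbb P_n(1-A)e^{\xi^{\rm T}X}\left\{\frac{1-N(t)}{\hat S_\vartheta(t\wedge Y\mid X)}-1\right\}\right|.$$
This completes the estimator $\hat\eta=(\hat\psi,\hat H)$.

*Step 3 (efficiency correction).* Following Bickel [16], we estimate the weights of a one-step correction on a vanishing fraction of the data. For $n\ge16$, set aside two pilot samples of size $\lfloor\sqrt n\rfloor$. Divide $[0,1]$ into $J=\lceil\log n\rceil$ equal bins, and let $\mathbb V_J\subset\mathbb V$ consist of the directions with $g$ constant on each bin.

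1. Apply Steps 1 and 2 to the first pilot sample. Take $J$ times the bin increments of $\hat H_k$ as hazards, clipped to $[1/M,M]$, and clip $\hat\pi_1$ to $[1/M,1-1/M]$. Call the resulting parameter $\bar\eta$.
2. Let $\hat I$ be the form in (4) at $\bar\eta$, with $E$ and $\lambda$ replaced by averages over the second pilot sample. Let $\hat v_i\in\mathbb V_J$ solve $\hat I(\hat v_i,v)=\dot\psi_i$ for all $v\in\mathbb V_J$, with $\hat v_i=0$ if this system is singular. Put $\hat\varphi_i=B_{\bar\eta}\hat v_i/\Lambda'_{\bar\eta}$. Let $\hat c_i$ be the first coordinate of $\hat v_i$ divided by $\bar\pi_1\bar\pi_2$.
3. Compute $\hat\eta$ and $\mathbb P_n$ from the remaining patients, and set
$$\tilde\psi_i=\hat\psi_i+\mathbb P_n\Big[\hat c_iA(1\{Z=1\}-\hat\pi_1)+\int_0^1\hat\varphi_i\,(dN-Q\,d\Lambda_{\hat\eta})\Big], \tag{5}$$
with the correction clipped to absolute value at most $n^{-1/2}\log n$.

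## 3 Theoretical Properties

### 3.1 Regularity Conditions

**A.** $Z$ is independent of $(A,X)$. Given $(A,X)$, the time $C$ is independent of $(T,Z)$, and $P(C=1\mid A,X)\ge1/M$.

**B.** $|X|\le M$, and the covariance matrix of $X$ is positive definite in each arm.

**C.** For $k=1,2$, we have $\pi_k\ge1/M$, $|\theta_k|\le M$ and $|\gamma_k|\le M$. Each $h_k$ is measurable with $1/M\le h_k\le M$.

**D.** $|\gamma_1|+|\gamma_2|\ge1/M$.

Condition D asks that some covariate be prognostic in at least one subgroup. A single binary covariate suffices.

Let $\Theta$ be the set of $\eta$ satisfying C and D. It is compact when $H$ carries the uniform norm. The law of $(A,X,C)$ is fixed but unknown. Positive constants $c,c'$, and those implied by $\lesssim$ and $\asymp$, depend only on this law and on $M$, unless stated otherwise. Let $\mathcal X$ be the support of $X$ in the control arm, and let $E_0$ denote expectation given $A=0$.

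We write $\Delta=O_G(n^{-1/2})$ if $P_\eta(\sqrt n|\Delta|\ge y)\le c'e^{-cy^2}$ for all $n$, all $y\ge0$ and all $\eta\in\Theta$. We use three standard facts.

- **(F1)** For a uniformly bounded class with polynomial $L_2$ bracketing numbers, the supremum of $|\mathbb P_n-P|$ is $O_G(n^{-1/2})$. This follows from [17, Corollary 19.35] and the bounded differences inequality.
- **(F2)** Suppose that the laws of one observation under $\theta$ and $\vartheta$ have Kullback–Leibler divergence at most $\kappa$. Then every estimator has mean squared error at least $|\vartheta-\theta|^2e^{-n\kappa}/16$ at one of them [18, Theorem 2.2].
- **(F3)** A counting process martingale integral with predictable variation $o_P(1/n)$ is $o_P(n^{-1/2})$. An increasing process with compensator $o_P(1)$ is $o_P(1)$. Both follow from Lenglart's inequality [19, Appendix I].

### 3.2 Identifiability

Define
$$[b]=\sup_{t\le1,\,|\xi|\le1}\big|E_0e^{\xi^{\rm T}X}b(t\wedge C,X)\big|,\qquad L(\vartheta)=(1-\lambda)\,[S_\theta/S_\vartheta-1].$$
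Lemma 1 shows that $L_n$ estimates $L$. The rest of this subsection bounds $L$ from below.

**Lemma 1.** *The errors $|\hat\pi_1-\pi_1|$, $|\hat\gamma_k-\gamma_k|$, $\|\hat H_k-H_k\|_\infty$ and $\sup_\vartheta|L_n(\vartheta)-L(\vartheta)|$ are $O_G(n^{-1/2})$.*

*Proof.* The claim for $\hat\pi_1$ follows from Hoeffding's inequality. Put $A_k=A1\{Z=k\}$ and
$$\hat s^{(0)}(\gamma,t)=\mathbb P_nA_kQ(t)e^{\gamma^{\rm T}X},\qquad\hat s^{(1)}(\gamma,t)=\mathbb P_nA_kQ(t)Xe^{\gamma^{\rm T}X}.$$
Their expectations are $s^{(0)}\gtrsim1$ and $s^{(1)}$. Let $\epsilon_n$ be the largest deviation from its mean, over $|\gamma|\le M$ and $t\le1$, of these averages and the averages of
$$A_k\delta\{X-(s^{(1)}/s^{(0)})(\gamma,Y)\}\qquad\text{and}\qquad A_kN(t)/s^{(0)}(\gamma_k,Y).$$
These classes are built from bounded Lipschitz parametric families and the monotone indicators $Q(t)$ and $N(t)$. Hence $\epsilon_n=O_G(n^{-1/2})$ by (F1). The estimation errors are bounded, so it suffices to show that they are $O(\epsilon_n)$ when $\epsilon_n$ is below a small constant.

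In that case the normalized partial likelihood score $u_n(\gamma)$ is uniformly within $O(\epsilon_n)$ of its population version $u(\gamma)$. We have $u(\gamma_k)=0$. The matrix $-\nabla u$ is uniformly positive definite, because each tilted risk-set distribution of $X$ dominates a constant multiple of the law of $X$ given $A=1$. The constrained maximizer satisfies $(\hat\gamma_k-\gamma_k)^{\rm T}u_n(\hat\gamma_k)\ge0$, so
$$|\hat\gamma_k-\gamma_k|^2\lesssim-(\hat\gamma_k-\gamma_k)^{\rm T}u(\hat\gamma_k)\lesssim\epsilon_n|\hat\gamma_k-\gamma_k|.$$
The Breslow estimator is $\mathbb P_n\{A_kN(t)/\hat s^{(0)}(\hat\gamma_k,Y)\}$, while $H_k(t)=E\{A_kN(t)/s^{(0)}(\gamma_k,Y)\}$. Thus $\|\hat H_k-H_k\|_\infty\lesssim\epsilon_n$.

It follows that replacing $\hat S_\vartheta$ by $S_\vartheta$ changes $L_n$ by $O_G(n^{-1/2})$. By (F1), so does then replacing $\mathbb P_n$ by expectation. Finally, $1-N(t)=1\{T>t\wedge C\}$, and $t\wedge Y=t\wedge C$ on this event. Conditioning on $(X,C)$ shows that the resulting quantity is $L(\vartheta)$. ∎

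Write every candidate value as
$$\vartheta=\theta+(m+\pi_2s,\;m-\pi_1s). \tag{6}$$
Thus $m$ is the error in $\pi_1\theta_1+\pi_2\theta_2$, and $s$ is the error in $\theta_1-\theta_2$. The natural distance from $\vartheta$ to the truth turns out to be
$$\Omega(\vartheta)=|m|+|s|\big(\rho+|d+s/2|+|\omega|s^2\big). \tag{7}$$
It can be small near $\theta$ and also near the *mirror value*, given by $m=0$ and $s=-2d$. Let $\Omega_+$ be (7) with $\rho_+$ in place of $\rho$.

For $t>0$, put $a=a_1^{\pi_1}a_2^{\pi_2}$, $D=\log(a_1/a_2)$ and $\sigma=\log(H_1^\circ/H_2^\circ)$. Then $a\asymp t$, the function $D$ is bounded, and
$$D_s:=D+s/2=d+s/2+\sigma(t)+(\gamma_1-\gamma_2)^{\rm T}x,\qquad t|\sigma(t)|\asymp|H_1^\circ-H_2^\circ|(t),\qquad\sigma(1)=0. \tag{8}$$
By Condition B, $D$ is constant on $(0,1]\times\mathcal X$ exactly when $\rho=0$, and then $D=d$.

**Lemma 2.** *There are entire functions $k_0,k_1,k_2$ of $(a,D_s,m,s,\omega)$ such that*
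$$S_\vartheta-S_\theta=a\{mk_0+sD_sk_1+\omega s^3k_2\}. \tag{9}$$
*For real arguments with $|\omega|<1$, the following hold.*

(i) *At $a=0$ we have $k_1<0$.*

(ii) *If $m=D_s=\omega s=0$, then $k_0,k_1,k_2$ are linearly independent functions of $a$, and $k_1$ has exactly one positive zero.*

(iii) *For $|x|\le M$ and $\vartheta$ in a fixed bounded set,*
$$|S_\vartheta-S_\theta|+|\nabla_x(S_\vartheta-S_\theta)|\lesssim\Omega,\qquad\|\partial_t(S_\vartheta-S_\theta)(\cdot\mid x)\|_2\lesssim\Omega_+.$$

*Proof.* Let
$$\Phi(a,D)=\pi_1\exp(-ae^{\pi_2D})+\pi_2\exp(-ae^{-\pi_1D}),\qquad\Gamma(y)=\Phi(a,y+s/2)-\Phi(a,y-s/2).$$
Then $S_\theta=\Phi(a,D)$ and $S_\vartheta=\Phi(ae^m,D+s)$. Define
$$amk_0=\Phi(ae^m,D+s)-\Phi(a,D+s),\qquad asD_sk_1=\Gamma(D_s)-\Gamma(0),\qquad a\omega s^3k_2=\Gamma(0).$$
These three expressions add up to (9), and each vanishes at $a=0$. The first vanishes at $m=0$, and the second at $s=0$ and at $D_s=0$. The third is odd in $s$, and it has no linear term in $s$ because $\Phi_D(a,0)=0$. It vanishes at $\omega=0$, where $\Phi$ is even in $D$. Hence the three quotients are entire.

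(i) At $a=0$, the value $-k_1$ is an average of the second derivative of $\pi_1e^{\pi_2D}+\pi_2e^{-\pi_1D}$, which is positive.

(ii) If $s=0$, Taylor expansion gives
$$k_0=-e^{-a},\qquad k_1=\pi_1\pi_2(a-1)e^{-a},\qquad k_2=\frac{\pi_1\pi_2}{24}(a^2-3a+1)e^{-a}.$$
If $\omega=0$ and $s\neq0$, put $r_\pm=e^{\pm s/4}$ and $e_\pm=\exp(-r_\pm a)$. Then
$$k_0=-\frac{r_+e_++r_-e_-}2,\qquad k_1=-\frac{r_+e_+-r_-e_-}{2s},\qquad s^3k_2=\frac{e_+-e_-}a-\frac s2k_0.$$
Both claims follow from these formulas. In the second case we use the linear independence of $e_+,e_-,ae_+,ae_-$.

(iii) All arguments of the $k_i$ are bounded, so the first bound follows from (8) and (9). For the second, $\partial_ta$ and $t\sigma'(t)$ are bounded, and hence so is $\partial_t(ak_i)$. Therefore
$$|\partial_t(S_\vartheta-S_\theta)|\lesssim|m|+|s|\big(|D_s|+t|\sigma'|\big)+|\omega||s|^3.$$
Moreover, $|\sigma|+t|\sigma'|\lesssim|h_1^\circ-h_2^\circ|+|H_1^\circ-H_2^\circ|/t$. By Hardy's inequality, the right side has $L_2$ norm at most $3\|h_1^\circ-h_2^\circ\|_2$. ∎

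The next lemma is the first place where the prognostic covariate is used.

**Lemma 3.** *Let each of $F_1,F_2$ be a nonzero multiple of $ye^{-y}$, or of $e^{-y}-e^{-ry}$ for some positive $r\ne1$. Suppose that $F_1(a_1)=F_2(a_2)$ on $[0,1]\times\mathcal X$. Then $\rho=0$, and $F_1(e^dy)=F_2(y)$ for all $y$.*

*Proof.* We have $F_k(0)=0\ne F_k'(0)$. So for small $t$, $a_2=\chi(a_1)$, where $\chi=F_2^{-1}\circ F_1$ is analytic near $0$. Hence $a_2/a_1\to b:=\chi'(0)\neq0$ as $t\downarrow0$, for every $x\in\mathcal X$. This ratio is a function of $t$ multiplied by $e^{(\gamma_2-\gamma_1)^{\rm T}x}$. Condition B gives $\gamma_1=\gamma_2=\gamma$, and Condition D gives $\gamma\ne0$.

Choose $x_0,x_1\in\mathcal X$ with $q=e^{\gamma^{\rm T}(x_1-x_0)}<1$. Comparing these two points gives $\chi(qy)=q\chi(y)$ for small $y>0$. Thus $\chi(y)=\lim_jq^{-j}\chi(q^jy)=by$. By analyticity, $F_1(y)=F_2(by)$ for all $y$, so $F_2(ba_1)=F_2(a_2)$ on $[0,1]\times\mathcal X$.

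The function $F_2$ has a single turning point on $(0,\infty)$. If $ba_1\ne a_2$ at some $(t,x)$, these two numbers lie strictly on opposite sides of it. Decreasing $t$ slightly decreases both, and so moves $F_2(ba_1)$ and $F_2(a_2)$ in opposite directions. This is impossible. Hence $a_2=ba_1$ throughout, which gives $\rho=0$ and $b=e^{-d}$. ∎

**Remark 1.** Condition D cannot be dropped. Let $\gamma_1=\gamma_2=0$, and take any $\pi_1,\theta,\vartheta$ with $(\vartheta_1-\theta_1)(\vartheta_2-\theta_2)<0$. Put $r_k=e^{\vartheta_k-\theta_k}$ and
$$F_1(y)=\pi_1(e^{-y}-e^{-r_1y}),\qquad F_2(y)=-\pi_2(e^{-y}-e^{-r_2y}). \tag{10}$$
Then $\chi=F_2^{-1}\circ F_1$ has positive derivative near $0$. For small $\epsilon$, the choices $a_1=\epsilon t$ and $a_2=\chi(\epsilon t)$ give smooth positive hazards for which $S_\vartheta=S_\theta$.

The following lemma removes the effect of the unknown censoring law.

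**Lemma 4.** *Let $b_j$ be continuous functions on $[0,1]\times\mathcal X$ that are uniformly bounded and uniformly Lipschitz in $x$. If $[b_j]\to0$, then $\|b_j\|_\infty\to0$.*

*Proof.* Suppose not. Pass to a subsequence along which $\|b_j(t_j,\cdot)\|_\infty\ge\epsilon>0$ for some $t_j$, and $b_j(C,X)$ converges weakly in $L_2$ to some $\zeta$. Let $P_x$ be the law of $C$ given $A=0$ and $X=x$, and put $G(t\mid x)=P_x[t,1]\ge1/M$.

The functions $e^{\xi^{\rm T}x}$ with $|\xi|\le1$ span a dense subspace of $C(\mathcal X)$. For each continuous $g$, the family $\{g(X)1\{C<t\}\}_t$ is totally bounded in $L_2$. Therefore
$$\sup_t\big|E_0\,g(X)\{b_j(t,X)G(t\mid X)+\zeta1\{C<t\}\}\big|\to0. \tag{11}$$

Fix $t$. The sequence $b_j(t,\cdot)$ is precompact in $C(\mathcal X)$, and (11) determines its limit points uniquely. So $b_j(t,\cdot)\to b(t,\cdot)$ for every $t$. Dominated convergence gives $\zeta=b(C,X)$. For each $t$, (11) now says that
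$$b(t,x)G(t\mid x)=-\int_{[0,t)}b(u,x)\,P_x(du)\quad\text{for almost every }x. \tag{12}$$
If $t_i\uparrow t$, then (12) gives $b(t_i,\cdot)\to b(t,\cdot)$ almost everywhere, and hence uniformly, by equicontinuity. Thus $b$ is left-continuous in $t$. By approximation from rational times, (12) holds for all $t$ outside a single null set of $x$. Iterating it $r$ times gives $|b(t,x)|\le\|b\|_\infty M^r/r!$. Hence $\zeta=0$.

Along a further subsequence, $b_j(t_j,\cdot)$ converges uniformly to a nonzero continuous $g$. With this $g$, (11) gives $E_0\,g(X)^2G(t_j\mid X)\to0$, which contradicts $G\ge1/M$. ∎

**Lemma 5.** *For all $\eta\in\Theta$ and $\vartheta\in[-M,M]^2$, we have $L(\vartheta)\gtrsim\Omega(\vartheta)$.*

*Proof.* By Lemma 2(iii), the functions $(S_\theta/S_\vartheta-1)/\Omega$ with $\Omega>0$ are uniformly bounded and uniformly Lipschitz in $x$. By Lemma 4 it suffices to prove
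$$\|S_\vartheta-S_\theta\|_\infty\gtrsim\Omega,$$
with the supremum taken over $[0,1]\times\mathcal X$.

Suppose that the ratio of the two sides tends to $0$ along a sequence $(\eta_j,\vartheta_j)$ with $\Omega_j>0$. By compactness we may assume that it converges to some $(\eta,\vartheta)$. Since $\Omega_j$ is bounded, $S_\vartheta=S_\theta$ in the limit.

*The possible limits.* Suppose that $\vartheta\ne\theta$. Both coordinates must differ, since $S_\theta$ is strictly monotone in each. Lemma 3, applied to (10), gives $\rho=0$ and $\Phi(ye^m,d+s)=\Phi(y,d)$ for all $y>0$. By uniqueness of Laplace transforms, the law with masses $(\pi_1,\pi_2)$ at $(m+\pi_2(d+s),\,m-\pi_1(d+s))$ equals the law with those masses at $(\pi_2d,-\pi_1d)$. The means give $m=0$, so $s\ne0$. The variances then give $s=-2d$, and the third moments give $\omega=0$.

The limit therefore falls under one of two cases:

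1. $\vartheta=\theta$ and $\rho+|d|>0$;
2. $\rho=0$, $m=0$, $D_s\equiv0$ and $\omega s=0$.

*Case 1.* We have $\Omega_j\lesssim|\vartheta_j-\theta_j|\to0$. Let $u$ be a limit point of $(\vartheta_j-\theta_j)/|\vartheta_j-\theta_j|$. A first-order expansion gives
$$u_1\pi_1a_1e^{-a_1}+u_2\pi_2a_2e^{-a_2}\equiv0. \tag{13}$$
Since $u\ne0$, both $u_1$ and $u_2$ are nonzero. Lemma 3 shows that $\rho=0$ and that $y\exp(-e^dy)$ is proportional to $ye^{-y}$. So $d=0$ as well, a contradiction.

*Case 2.* In the limit $\gamma_1=\gamma_2\ne0$. Choose $x_0,x_1$ and $q<1$ as in Lemma 3, so that $a(t,x_1)=qa(t,x_0)$. Put
$$\mu_j=\frac{m_j}{\Omega_j},\qquad\nu_j=\frac{\omega_js_j^3}{\Omega_j},\qquad\zeta_j=\frac{s_j(\gamma_{1j}-\gamma_{2j})}{\Omega_j},\qquad f_j(t)=\frac{s_j\{d_j+s_j/2+\sigma_j(t)\}}{\Omega_j}.$$
By (7) and (8),
$$|\mu_j|+|\nu_j|+|\zeta_j|+\sup_tt|f_j(t)|\asymp1. \tag{14}$$
We may assume that $(\mu_j,\nu_j,\zeta_j)\to(\mu,\nu,\zeta)$. By (9), with the $k_i$ evaluated at the $j$th arguments,
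$$t\big[\mu_jk_0+\{f_j(t)+\zeta_j^{\rm T}x\}k_1+\nu_jk_2\big]\to0\quad\text{uniformly on }(0,1]\times\mathcal X. \tag{15}$$

For $t$ bounded away from $0$, these $k_i$ converge uniformly to the functions of Lemma 2(ii), evaluated at $a(t,x)$. From those functions form $W=(\mu k_0+\nu k_2)/k_1$, which is continuous near $a=0$. For each small $t>0$, (15) shows that $f_j(t)$ has a limit $f(t)$, and that
$$f(t)+\zeta^{\rm T}x=-W(a(t,x)),\qquad x\in\mathcal X.$$
Taking $x=x_0$ and $x=x_1$ shows that $W(qy)-W(y)$ is constant for small $y>0$. Letting $y\downarrow0$ shows that the constant is zero. Hence $W(y)=\lim_rW(q^ry)=W(0)$.

Thus $\mu k_0+\nu k_2-W(0)k_1$ vanishes on an interval, and so everywhere. Lemma 2(ii) gives $\mu=\nu=0$. Then $\zeta^{\rm T}x$ is constant on $\mathcal X$, so $\zeta=0$.

By (14), there are now $t_j>0$ with $t_j|f_j(t_j)|\gtrsim1$, and we may assume that $t_j\to t$. By (15), the value of $k_1$ at $(t_j,x)$ tends to $0$ for every $x\in\mathcal X$. If $t=0$, this contradicts Lemma 2(i), because the other arguments stay in a compact set. If $t>0$, the limiting $k_1$ vanishes at both $a(t,x_0)$ and $qa(t,x_0)$, which contradicts Lemma 2(ii). ∎

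### 3.3 Consistency And Minimax Rates

Define
$$R_n(\rho,c)=\frac1{\sqrt n+n(\rho^2+d^2)}+d^2\exp\{-cnd^2(\rho^2+\omega^2d^4)\}.$$

**Theorem 1 (Consistency and Uniform Rate).** *Under Conditions A–D, the following hold for all $n$ and all $\eta\in\Theta$.*

(a) *$E_\eta|\hat\theta-\theta|^2\lesssim R_n(\rho,c)$. In particular, $\hat\theta$ is consistent unless $\rho=\omega=0$ and $d\ne0$.*

(b) *The estimators $\hat\pi_1$, $\hat\gamma_k$, $\hat H_k$ (in the uniform norm) and $\hat\pi_1\hat\theta_1+\hat\pi_2\hat\theta_2$ have mean squared error $\lesssim1/n$.*

(c) *For each $\alpha\in(0,1)$ there is a constant $\kappa_\alpha$ such that*
$$\mathcal C_n=\{\vartheta\in[-M,M]^2:L_n(\vartheta)\le\kappa_\alpha/\sqrt n\}$$
*contains $\theta$ with probability at least $1-\alpha$. Moreover, $E_\eta\sup_{\vartheta\in\mathcal C_n}|\vartheta-\theta|^2\lesssim R_n(\rho,c)$, where $\sup\emptyset=0$ and the constants also depend on $\alpha$.*

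*Proof.* We have $L(\theta)=0$ and $L_n(\hat\theta)\le L_n(\theta)$, so $L(\hat\theta)\le2\sup|L_n-L|$. Lemmas 1 and 5 give
$$\Omega(\hat\theta)\le\Delta,\qquad\Delta=O_G(n^{-1/2}).$$
Let $(m,s)$ correspond to $\hat\theta$ in (6). Then $|m|\le\Delta$, which with Lemma 1 proves (b).

If $|d+s/2|\ge|d|/2$, then $|d|+|s|\le8|d+s/2|$. Hence $|s|(\rho+|d|+|s|)\le8\Delta$. If instead $|d+s/2|<|d|/2$, then $|d|<|s|<3|d|$, and so $\Delta\ge|d|(\rho+|\omega|d^2)$. In both cases,
$$|\hat\theta-\theta|^2\lesssim\Delta^2+\min\Big\{\Delta,\frac{\Delta^2}{\rho^2+d^2}\Big\}+d^2\,1\{\Delta\ge|d|(\rho+|\omega|d^2)\}.$$
Taking expectations proves (a). The term $E\Delta^2\lesssim1/n$ is absorbed because $\rho$ and $d$ are bounded.

For (c), coverage follows from $L_n(\theta)=O_G(n^{-1/2})$. Every $\vartheta\in\mathcal C_n$ satisfies $\Omega(\vartheta)\lesssim\kappa_\alpha/\sqrt n+\sup|L_n-L|$, so the same calculation applies. ∎

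**Theorem 2 (Optimality).** *Assume Conditions A–D.*

(a) *For every $\eta\in\Theta$ and every $n$, there is a parameter $\eta'$ of model (1) such that every estimator of the treatment effects has mean squared error $\gtrsim R_n(\rho_+,c')$ at $\eta$ or at $\eta'$. The parameter $\eta'$ differs from $\eta$ only in $\theta$, which either moves by at most $n^{-1/4}$ or is replaced by its mirror value.*

(b) *For $0\le\rho_0\le1$ and $0\le\omega_0\le1/2$,*
$$\inf_{\check\theta}\ \sup_{\eta\in\Theta:\ \rho\ge\rho_0,\ |\omega|\ge\omega_0}E_\eta|\check\theta-\theta|^2\ \asymp\ \min\Big\{1,\ \frac1{n\rho_0^2},\ \frac1{(n\omega_0^2)^{1/3}}\Big\}.$$
*The infimum is over all estimators. The estimator $\hat\theta$ attains this order without knowledge of $\rho_0$ or $\omega_0$.*

(c) *If $\rho=\omega=0$ and $d\ne0$, then $\theta$ and its mirror value give the same law. If $\rho=d=0$, no estimator of $\theta$ is regular at $\eta$.*

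*Proof.* Changing $\theta$ to $\vartheta$ does not affect the labeled arm. In the control arm, condition on $(X,C)$; revealing $C$ can only increase the divergence. The observation then has density $-\partial_tS_\theta\gtrsim1$ on $[0,C]$, and is censored with probability $S_\theta(C\mid X)\gtrsim1$. The same lower bounds hold under $\vartheta$. By Lemma 2(iii), the chi-square divergence, and hence the Kullback–Leibler divergence, is $\lesssim\Omega_+(\vartheta)^2$.

(a) Take $m=0$, so that $s^2/2\le|\vartheta-\theta|^2\le s^2$. If $s=\{\sqrt n+n(\rho_+^2+d^2)\}^{-1/2}$, then $n\Omega_+^2\lesssim1$, and (F2) gives the first term of $R_n$. If $s=-2d$, then $\Omega_+=2|d|(\rho_++4|\omega|d^2)$, and (F2) gives the second term. Choose the alternative with the larger bound.

(b) The first term of $R_n$ is at most $\min\{n^{-1/2},(n\rho^2)^{-1}\}$. Maximizing over bounded $d$ shows that the second is $\lesssim\min\{1,(n\rho^2)^{-1},(n\omega^2)^{-1/3}\}$. So Theorem 1 gives the upper bound.

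For the lower bound, take $h_1=h_2=1$, a unit vector $\gamma_1$, $\gamma_2=(1+\rho_0)\gamma_1$ and $\omega=\omega_0$. Take $\theta=(\pi_2d,-\pi_1d)$, with $d^2$ equal to the asserted minimum. Then $\rho=\rho_+=\rho_0$. The mirror value $-\theta$ lies in the same class and satisfies $n\Omega_+^2\lesssim1$. Now apply (F2).

(c) In the first case, $\Omega_+=0$ at the mirror value. In the second, take $m=0$ and $s=n^{-1/2}$. Then $n\Omega_+^2\to0$, so the total variation distance between the two laws of the sample tends to zero. Yet $\sqrt n(\vartheta-\theta)=(\pi_2,-\pi_1)\neq0$. An estimator, centered at the truth and scaled by $\sqrt n$, therefore cannot have the same limit law along both sequences. ∎

**Remark 2.** Apart from the constant in the exponent, Theorems 1(a) and 2(a) agree whenever $\rho_+\lesssim\rho$. This holds for proportional baselines with arbitrary $\gamma_1,\gamma_2$, and for step-function baselines on a fixed partition. So the bound cannot be improved as a function of $(\rho,d,\omega)$. Theorem 2(b) needs no such qualification.

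### 3.4 Asymptotic Normality

Theorem 2(c) shows that identifiability or regularity fails when $\rho+|\omega d|=0$. At every other parameter the information bound is attained.

**Theorem 3 (Asymptotic Normality and Efficiency).** *Assume Conditions A–D and $\rho+|\omega d|>0$. There are unique $v_i\in\mathbb V$ with $I(v_i,v)=\dot\psi_i$ for all $v\in\mathbb V$, and*
$$\sqrt n(\tilde\psi-\psi)\xrightarrow{d}N(0,\Sigma),\qquad\Sigma_{ij}=I(v_i,v_j).$$
*The estimator is regular, and $\Sigma$ is the semiparametric efficiency bound of model (1). The $j$th coordinate of $\hat v_i$ is consistent for $\Sigma_{ij}$.*

*If $\theta=0$ is known, which is the setting of the theorems in [1], omit $\theta$ and Step 2. The same conclusions then hold under Conditions A–C alone, at every parameter.*

Because the correction is clipped, Theorem 1 also gives $E_\eta|\tilde\theta-\theta|^2\lesssim R_n(\rho,c)+(\log n)^2/n$ on all of $\Theta$.

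*Proof.* Constants may now depend on $\eta$.

*The information form.* We have $\Lambda'_\eta\asymp1$ and $E\{Q(t)\mid V\}\gtrsim1$, and the coefficients of $B_\eta$ are bounded. Hence $I(v,v)\lesssim\|v\|^2$. In labeled subgroup $k$,
$$B_\eta v=e^{\gamma_k^{\rm T}X}(g_k+h_k\dot\gamma_k^{\rm T}X).$$
Condition B therefore gives $I(v,v)\gtrsim\dot\pi_1^2+|\dot\gamma|^2+\|g\|_2^2$.

Suppose that only $\dot\theta$ is nonzero and that $I(v,v)=0$. Integrating $B_\eta v=0$ in time gives (13) with $u=\dot\theta$. As shown there, this forces $\rho=d=0$, which is excluded. So $I$ is positive definite in these two directions. The triangle inequality for $I^{1/2}$ now gives $I(v,v)\asymp\|v\|^2$ on all of $\mathbb V$.

The Riesz theorem supplies the $v_i$. Directions with bounded $g$ give smooth submodels with scores (4), and they are dense in $\mathbb V$. Thus $\ell_{v_i}$ lies in the tangent space and represents the derivative of $\psi_i$, so it is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient [17, Lemma 25.23]. It remains to prove
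$$\tilde\psi_i-\psi_i=\mathbb P_n\ell_{v_i}+o_P(n^{-1/2}). \tag{16}$$
The pilot samples have size $o(n)$, so their removal does not affect the limit law.

*Convergence of the weights.* Theorem 1 gives $|\hat\psi-\psi|+\|\hat H-H\|_\infty=O_P(n^{-1/2})$. In the first pilot sample the corresponding rate is $n^{-1/4}$. The bin averages of $h$ converge to $h$ in $L_2$, and $Jn^{-1/4}\to0$. Hence $|\bar\psi-\psi|+\|\bar h-h\|_2=o_P(1)$.

It follows that, in probability, $B_{\bar\eta}\to B_\eta$ in operator norm from $\mathbb V$ to $L_2(dt\times P)$, and $1/\Lambda'_{\bar\eta}\to1/\Lambda'_\eta$ boundedly in measure. Let $\bar I$ be the form (4) at $\bar\eta$, with the true expectation. Then $\bar I(v,v)\asymp\|v\|^2$ with probability tending to one, and
$$\sup_{\|v\|\le1}|\bar I(v_i,v)-I(v_i,v)|=o_P(1).$$

The space $\mathbb V_J$ has dimension $O(J)$, and $|B_{\bar\eta}v|\lesssim\sqrt J\|v\|$ on it. In an orthonormal basis, each entry of $\hat I-\bar I$ has conditional second moment $O(J^2n^{-1/2})$ given the first pilot sample. So $\hat I-\bar I$ has norm $O_P(J^2n^{-1/4})=o_P(1)$ on $\mathbb V_J$.

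Let $v_{iJ}$ be the projection of $v_i$ on $\mathbb V_J$, and put $e=\hat v_i-v_{iJ}$. Since $v_{iJ}\to v_i$, with probability tending to one
$$\|e\|^2\lesssim\hat I(e,e)=I(v_i,e)-\hat I(v_{iJ},e)=o_P(1)\|e\|.$$
Thus $\hat v_i\to v_i$ in probability. The $j$th coordinate of $v_i$ is $\Sigma_{ij}$, so the variance estimator is consistent.

Let $c_i$ and $\varphi_i$ be the two weights in $\ell_{v_i}$. We have shown that, in probability, $\hat c_i\to c_i$ and $\hat\varphi_i\to\varphi_i$ in $L_2(dt\times P)$. On each bin, $\hat\varphi_i$ and its time derivative are $O_P(\sqrt J)$. Its supremum and total variation in $t$ are therefore $O_P(J^{3/2})$, uniformly in $V$.

*A bound for the Breslow estimator.* Include the pilot samples and all the $V$'s in the initial sigma-field. We claim that for predictable $f_n$,
$$\|f_n\|_2=o_P(1)\quad\Longrightarrow\quad\int f_n\,d(\hat H_k-H_k)=o_P(n^{-1/2}). \tag{17}$$
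With probability tending to one, the risk sets have size of order $n$ and the truncation of $\hat H_k$ is inactive. Let $\check H_k$ be the Breslow estimator at the true $\gamma_k$. On that event, $\int f_n\,d(\check H_k-H_k)$ agrees with a martingale integral whose predictable variation is $\lesssim\|f_n\|_2^2/n$. Also,
$$\Big|\int f_n\,d(\hat H_k-\check H_k)\Big|\lesssim|\hat\gamma_k-\gamma_k|\int|f_n|\,d\check H_k,$$
and the last integral has compensator $\lesssim\|f_n\|_2$. Now (F3) gives (17).

*The expansion.* Before clipping, the correction in (5) equals
$$\mathbb P_n\Big[\hat c_iA(1\{Z=1\}-\pi_1)+\int\hat\varphi_i\,d\mathcal M\Big]-T_n,$$
where
$$T_n=\hat c_i(\mathbb P_nA)(\hat\pi_1-\pi_1)+\mathbb P_n\int\hat\varphi_iQ\,d(\Lambda_{\hat\eta}-\Lambda_\eta).$$
Given the pilot samples, the difference between the first term and $\mathbb P_n\ell_{v_i}$ has mean zero and variance $o_P(1/n)$. So it is enough to show that $T_n=\hat\psi_i-\psi_i+o_P(n^{-1/2})$.

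Uniformly in $t$ and $V$,
$$\Lambda_{\hat\eta}-\Lambda_\eta=K_\psi(\hat\psi-\psi)+K_H(\hat H-H)+O_P(1/n).$$
After integration by parts, the remainder contributes $O_P(J^{3/2}/n)$ to $T_n$. The linear part has differential
$$K_H\,d(\hat H-H)+\{U_1(\hat\psi-\psi)+U_2(\hat H-H)\}\,dt.$$
Therefore
$$T_n=u_n(\hat\psi-\psi)+\int w_n\,d(\hat H-H)+\int z_n(\hat H-H)\,dt+o_P(n^{-1/2}), \tag{18}$$
where, with $\mathbf e_j$ the $j$th unit row vector,
$$u_n=\hat c_i(\mathbb P_nA)\mathbf e_1+\int\mathbb P_n(\hat\varphi_iQU_1)\,dt,\qquad w_n=\mathbb P_n(\hat\varphi_iQK_H),\qquad z_n=\mathbb P_n(\hat\varphi_iQU_2).$$

Let $u,w,z$ be the same expressions with $c_i,\varphi_i,E$ in place of $\hat c_i,\hat\varphi_i,\mathbb P_n$. Computing means and variances given the pilot samples shows that
$$|u_n-u|+\|w_n-w\|_2+\|z_n-z\|_2=o_P(1).$$
The process $w_n-w$ is predictable. By (17) and the root-$n$ rate of $\hat\eta$, we may replace $u_n,w_n,z_n$ in (18) by $u,w,z$.

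The identity $I(v_i,v)=\dot\psi_i$ reads
$$u\dot\psi+\int_0^1\Big\{w(t)+\int_t^1z\Big\}g(t)\,dt=\dot\psi_i\qquad\text{for all }(\dot\psi,g).$$
Hence $u=\mathbf e_i$, and $w(t)+\int_t^1z=0$ outside a fixed Lebesgue null set. Almost surely, no jump of $\hat H$ falls in that set. By Fubini's theorem, the two integrals in (18) then cancel, and $T_n=\hat\psi_i-\psi_i+o_P(n^{-1/2})$. The correction is $O_P(n^{-1/2})$, so its clipping is inactive with probability tending to one. This proves (16).

If $\theta=0$ is known, the labeled arm alone gives $I(v,v)\asymp\|v\|^2$, and Lemma 1 gives the root-$n$ rate. Neither uses Condition D, and the rest of the proof is unchanged. ∎

## 4 Conclusion And Discussion

### 4.1 Conclusion

With one prognostic covariate, the two treatment effects of the Dual Cox model are identifiable except when $\rho=\omega=0$ and $d\ne0$. They can be estimated efficiently at rate $n^{-1/2}$ exactly when $\rho+|\omega d|>0$. Theorems 1 and 2 describe the loss of accuracy as this condition approaches failure. The covariate effects and the average effect $\pi_1\theta_1+\pi_2\theta_2$ keep the root-$n$ rate everywhere, so the whole difficulty lies in the contrast $\theta_1-\theta_2$.

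### 4.2 Discussion

The results concern the estimators of Section 2.2, and we make no claim about the EM estimator of [1]. We assume bounded covariates and hazards bounded above and below, whereas [1] uses moment and integrability conditions. Our constants, including the critical value $\kappa_\alpha$, are not computed, and we report no simulations. At an individual parameter with $\rho_+$ much larger than $\rho$, our upper and lower bounds can differ.

In both trials analyzed in [1], the fitted proportions are $(0.53,0.47)$, so $\omega$ is small. Such a nearly even split does little to distinguish the fitted effects from their mirror value. It would be prudent to evaluate $L_n$ at that value before relying on Wald intervals. Extending Lemma 5 to more than two response categories remains open.
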